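# Fast kernel learning rates for convex Lipschitz losses: when they cost no more than least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

For weighted least squares, FALKON reaches the optimal rate $n^{-(1+2s)/(1+2s+\gamma)}$ in time $\tilde O(nN)$, where $s$ is the source exponent, $\gamma$ the capacity exponent and $N$ the effective dimension. We extend this result to every convex Lipschitz loss whose risk satisfies a growth condition. No derivative of the loss is required. Such losses can need $M\gg N$ Nyström centers, so that the usual methods take time at least $nM$. Our method takes time $n^{o(1)}(nN+M^2)$ and memory $n^{1+o(1)}$, and we prove that the term $M^2$ is unavoidable. Under quadratic growth, the running time of FALKON therefore extends to all these losses if and only if $2\gamma(1+2s(1-2s-\gamma)_+)\le1+2s$.

# Chapter 1. Introduction

Kernel methods have optimal statistical guarantees, but their direct implementation needs the whole kernel matrix. For the square loss this difficulty is well understood. FALKON [2] combines Nyström sub-sampling with pre-conditioning, and with leverage scores [3] it keeps the optimal rate in time $\tilde O(nN)$. Marteau-Ferey's thesis [1, Theorem 2] proves this for weighted quadratic losses and asks what happens for other convex losses.

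Marteau-Ferey, Bach and Rudi [4] answered the question for generalized self-concordant losses, such as the logistic loss. For non-smooth losses, the closest work is by Della Vecchia, De Vito, Mourtada and Rosasco [5], who obtain fast rates for Nyström estimators with sub-Gaussian features. Their method evaluates the kernel between all $n$ points and all $m$ centers, and takes time $O(nm^2)$. Under the hypotheses used here, any method of this form needs $m\gtrsim M$, where $M$ is at least of order $N^2$.

We show that most points only have to be compared with a few centers. This gives the rate of [1] in time $n^{o(1)}(nN+M^2)$. The table gives examples under quadratic growth, omitting factors $n^{o(1)}$.

| $(s,\gamma)$ | Excess risk | Time for quadratic losses [1] | Lipschitz losses: Nyström cost $nM$ | Lipschitz losses: this work |
|---|---|---|---|---|
| $(0,1/2)$ | $n^{-2/3}$ | $n^{4/3}$ | $n^{5/3}$ | $n^{4/3}$ |
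| $(1/2,1)$ | $n^{-2/3}$ | $n^{4/3}$ | $n^{5/3}$ | $n^{4/3}$ |
| $(0,3/4)$ | $n^{-4/7}$ | $n^{10/7}$ | $n^{13/7}$ | $n^{12/7}$ (optimal) |

Chapter 2 gives the setting, Chapter 3 the algorithm, and Chapter 4 the upper and lower bounds. All proofs are in the appendices.

# Chapter 2. Background

## 2.1 Supervised learning

We observe i.i.d. copies $z_1,\dots,z_n$ of a random variable $Z$. A feature map $\psi$ takes values in a separable Hilbert space $\mathcal H$, and we write $\psi_i=\psi(z_i)$. Define

$$\mathcal E(\theta)=\mathbb E\,\ell(Z,\langle\theta,\psi(Z)\rangle),\qquad \mathcal R(\theta)=\mathcal E(\theta)-\inf\mathcal E,$$

$$C=\mathbb E[\psi(Z)\otimes\psi(Z)],\qquad \mathcal N(t)=\operatorname{Tr}C(C+t)^{-1}.$$

A kernel evaluation $\langle\psi_i,\psi_k\rangle$, a loss evaluation, a random draw and an operation on real numbers each take unit time.

**Hypotheses.** The bounds equal to one are normalizations obtained by rescaling.

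- **(S-1)** $\|\psi(Z)\|\le1$ almost surely, and each $\ell(z,\cdot)$ is convex and 1-Lipschitz.
- **(S-2)** $\mathcal E$ has a minimizer $\theta_*=C^sv$ with $\|v\|\le1$ and $s\in[0,1/2]$.
- **(S-3)** $\mathcal N(t)\le c_\gamma t^{-\gamma}$ for $t\in(0,1]$, where $\gamma\in(0,1]$.
- **(S-4)** For some $q\ge2$, $\|C^{1/2}(\theta-\theta_*)\|^q\le c_q\mathcal R(\theta)$ whenever $\|\theta-\theta_*\|\le1$.

The reverse inequality is optional.

- **(S-5)** $\mathcal R(\theta)\le c_q\|C^{1/2}(\theta-\theta_*)\|^q$ whenever $\|\theta-\theta_*\|\le1$.

**Examples of losses.**

- *Weighted square loss.* For the loss $\frac12w(z)(t-r(z))^2$ of [1], with features $\phi(x)$ and bounded $w,r$, take $\psi=\sqrt w\phi$ and $\ell=\frac12(t-\sqrt wr)^2$. After rescaling, continue $\ell$ affinely outside $[-2,2]$. Then (S-4) and (S-5) hold with $q=2$, and $C$ is the weighted covariance of [1]. The original excess risk is proportional to $\|C^{1/2}(\theta-\theta_*)\|^2$.
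- *Quantile regression.* (S-4) holds with $q=2$ if the conditional quantile belongs to $\mathcal H$ and the conditional law dominates a fixed multiple of Lebesgue measure on an interval of fixed length centered there. Atoms are allowed, so (S-5) can fail.
- *Hinge loss.* (S-4) holds with $q=2$ if the Bayes classifier belongs to $\mathcal H$ and the class probabilities stay away from $0$, $1/2$ and $1$.

## 2.2 Large-scale methods

Several of our tools come from earlier work.

- Replacing observations by a linear term goes back to Portnoy and Koenker [6]. Using fewer samples at finer resolutions is the principle of multilevel Monte Carlo [7].
- Repeated halving and sampling by residuals are standard in low-rank approximation [8, 9].
- The metric inequality in Lemma 6 follows the sparsification literature [10].
- The inner solver is a block version of [11], and the nested Chebyshev iteration follows [12].
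- The lower bound starts from the block kernels of Cesa-Bianchi, Mansour and Shamir [13]. See also [14].

The analysis here combines a linearization that controls the error of halving for a non-smooth loss, an estimate of Nyström residuals at nearly linear cost per point and center, and a norm that uses the source condition at every resolution.

# Chapter 3. Extending FALKON to Lipschitz losses

## 3.1 Reduction to local problems

Fix $\delta\in(0,1)$ and set

$$\lambda=\Big(\frac{\log(2/\delta)}n\Big)^{\frac1{(1+2s)(q-1)+\gamma}},\qquad\zeta=\lambda^{1/2+s},\qquad N=\lambda^{-\gamma},$$

$$M=\mu^{-\gamma},\quad\text{where }\mu>0\text{ solves }\ \mu(\mu+1/n)^{2s}=\zeta^{2q}.\tag{3.1}$$

We approximately minimize

$$\hat E(\theta)=\frac1n\sum_i\ell(z_i,\langle\theta,\psi_i\rangle)+\frac{\lambda'}2\|\theta\|^2,\qquad\lambda'=\lambda\zeta^{q-2},$$

in neighborhoods of decreasing radius $\sigma$. In each neighborhood we run a *cascade*. It starts with all the points and a small Nyström space. At each level it solves the current problem roughly, enlarges the space, and discards about half of the points. A linear correction compensates for the discarded points.

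Let $c_1,D\ge1$ be the constants of Lemma 7. The parameters are

$$\mathcal L=\lceil10\log(2n/\delta)\rceil,\qquad\Lambda=\mathcal L^6,\qquad b=\lceil\sqrt{\log n}\rceil,\qquad\epsilon=2^{-L}\in[3c_1\zeta^{q-1},6c_1\zeta^{q-1}),$$

with $L$ an integer. For $1\le j\le L$, let

$$h_j=2^{-j},\qquad\mu_j(\mu_j+1/n)^{2s}=\frac{\zeta^2h_j^2}\Lambda,\qquad d_j=4^b\mathcal L^6\mu_j^{-\gamma},\qquad S=\max_jh_jd_j.$$

The notation $\tilde O$ hides powers of $\mathcal L$. The notation $O^*$ hides a factor $\mathcal L^{O(\sqrt{\log n})}$, which is $n^{o(1)}$ when $\log(1/\delta)$ is polylogarithmic in $n$.

## 3.2 Centers and pre-conditioner

We replace $\mathcal H$ by $\mathcal H\oplus\ell_2$, with the features and $\theta_*$ in the first summand. The hypotheses are unaffected. The second summand serves to regularize the centers, and is dropped from the output.

For weights $a_i\ge0$, write $C_a=\sum_ia_i\psi_i\otimes\psi_i$, and call $i$ *active* if $a_i>0$. Uniform weights give the empirical covariance $\hat C$. For an orthogonal projector $P$, write $P^\perp=I-P$.

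**Definition 1 (residual estimates at scale $t$).** Let $P$ project on the span of the current centers, and let $R_{ik}=\sqrt{a_ia_k}\langle\psi_i,P^\perp\psi_k\rangle$.

1. Shuffle the active points, cut them into groups of size $\lceil t^{-\gamma}\rceil$, and keep only the corresponding diagonal blocks of $R$.
2. Multiply this matrix by $\mathcal L^2$ Gaussian vectors, without forming it. This estimates each row norm from above within a factor 2. Add $\mu_L/n$ to each estimate.
3. Repeat $\mathcal L^2$ times, and keep the family $(r_i)$ with the smallest sum.

**Definition 2 (refinement to scale $t'$).** Select each active $i$ independently with probability $p_i=\min(1,\mathcal L^2r_i/t')$. For each selected $i$, add the center
$$\chi_i=\sqrt{a_i/p_i}\,\psi_i+\tfrac12\sqrt{t'}\,e_i,$$
where $e_i$ is a basis vector of $\ell_2$ that has not been used before.

**Definition 3 (first space and pre-conditioner).** Start with uniform weights, no center, and $t=1$. While $t>\mu_1$, estimate the residuals at scale $t$, refine to scale $t'=\max(t/2,\mu_1)$, and set $t=t'$. Call the resulting space $H_1$ and its projector $P_1$.

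Let $\tilde C$ be the covariance of $\lceil\mathcal L^2/\lambda\rceil$ features drawn uniformly from the sample, and set
$$B=2P_1(\tilde C+\lambda)P_1.$$
Using $\mathcal L^2$ Gaussian vectors, compute upper estimates $\tau_i$, within a factor 2, of $\langle P_1\psi_i,B^{-1}P_1\psi_i\rangle$. All matrices in this step are factorized directly.

The cascade builds spaces $H_1\subset H_2\subset\cdots$ with projectors $P_j$. At level $l$ it uses the norm

$$\|x\|_l^2=\langle x,B_lx\rangle,\qquad B_l=B+\sum_{j=1}^l\frac{\mu_j}{h_j^2}P_j^\perp.$$

## 3.3 The algorithm

Given $\bar\theta\in H_1$ and $\sigma>0$, write $\theta=\bar\theta+\sigma x$ and

$$\ell_i(t)=\frac1\sigma\ell(z_i,\langle\bar\theta,\psi_i\rangle+\sigma t),\qquad\ell_i^h(t)=\frac1{2h}\int_{t-h}^{t+h}\ell_i-\frac h2,\qquad\Psi(x)=\frac{\lambda'}{2\sigma}\|\bar\theta+\sigma x\|^2.$$

The function $\ell_i^h$ is convex and satisfies $\ell_i-h/2\le\ell_i^h\le\ell_i$. Its derivative is bounded by 1, is $1/h$-Lipschitz, and costs two loss evaluations.

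**Algorithm 1: Cascade$(\bar\theta,\sigma)$.** Set $a_i=1/n$, $g=0$ and $\omega_i=S+\tau_i$. For $l=1,\dots,L$, with $h=h_l$:

1. *Solve.* Using Lemma 2, find $x_l\in H_l$ at which
$$\Psi(x)+\langle g,x\rangle+\sum_ia_i\ell_i^h(\langle x,\psi_i\rangle)+\frac h2\|x\|_l^2,$$
restricted to $H_l$, has a gradient of $\|\cdot\|_l$-norm at most $h$. If $l=L$, return $\bar\theta+\sigma x_L$. Otherwise set $\alpha_i=(\ell_i^h)'(\langle x_l,\psi_i\rangle)$ for the active points.
2. *Score.* Compute residual estimates $r_i$ for $P_l$ at scale $\mu_l$. Add $hr_i/(\mu_la_i)$ to $\omega_i$.
3. *Refine.* If $b$ divides $l-1$, refine to scale $\mu_{\min(l+b,L)}$. The resulting space is $H_{l+1}=\dots=H_{l+b}$.
4. *Halve.* Call an active point *light* if $a_i\omega_i\le\eta_l:=\epsilon^2/(\Lambda h)$. Draw independent uniform signs $\xi_i$ for the light points, and update
$$g\leftarrow g-\sum_{i\text{ light}}\xi_ia_i\alpha_iP_l\psi_i,\qquad a_i\leftarrow(1+\xi_i)a_i\quad(i\text{ light}).$$

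**Algorithm 2.** Start from $\bar\theta=0$. For $\sigma=8,4,2,\dots$, as long as $\sigma\ge24D\zeta$, compute $\theta^+=\text{Cascade}(\bar\theta,\sigma)$ with fresh randomness and set $\bar\theta=P_1\theta^+$. Return the last $\theta^+$ as $\hat\theta$.

Under (S-5) we use the *frozen variant*. It replaces $\mathcal H$ by $H_1$ and $\psi_i$ by $P_1\psi_i$, takes $H_j=H_1$ and $d_j=\mathcal L^6\mu_1^{-\gamma}$ for all $j$, and skips steps 2 and 3.

If $\lambda$ exceeds a small constant $\lambda_0$, we simply return $\hat\theta=0$.

# Chapter 4. Theoretical results

## 4.1 Results in the optimization setting

Let $\theta_\circ=\theta_*$ in the general algorithm and $\theta_\circ=P_1\theta_*$ in the frozen variant.

**Proposition 1 (performance of the cascade).** *Assume (S-1)–(S-3) and $\lambda\le\lambda_0$. With probability at least $1-\delta/2$, Definition 3 takes time $\tilde O(nN)$, and the following holds for every call made by Algorithm 2. If*
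$$\|B^{1/2}(\theta_*-\bar\theta)\|\le\sigma/2\qquad\text{and}\qquad\hat E(\theta_\circ)\le\inf\hat E+\epsilon\sigma,$$
*then $\hat E(\theta^+)\le\hat E(\theta_\circ)+6\epsilon\sigma$. The call takes time $O^*(S^2/\epsilon^2)$, or $\tilde O(S^2/\epsilon^2)$ in the frozen variant.*

## 4.2 Guarantees in the statistical setting

**Theorem 1 (fast rates).** *Assume (S-1)–(S-4). There is a constant $c_0$, depending only on $s,\gamma,q,c_\gamma,c_q$, such that with probability at least $1-\delta$,*

$$\mathcal R(\hat\theta)\le c_0\zeta^q=c_0\Big(\frac{\log(2/\delta)}n\Big)^{\frac{q(1+2s)/2}{(1+2s)(q-1)+\gamma}},\qquad\|C^{1/2}(\hat\theta-\theta_*)\|\le c_0\zeta,$$

*and Algorithm 2 uses*

$$O^*(nN+M^2)\text{ time},\qquad O^*(n)\text{ memory},\qquad O^*(M)\text{ centers}.$$

*If (S-5) also holds, the frozen variant gives the same bounds on the error with $\tilde O(nN)$ time, $\tilde O(n)$ memory and $\tilde O(N)$ centers.*

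For $q=2$ the rate is $(\log(2/\delta)/n)^{(1+2s)/(1+2s+\gamma)}$. By the first example of Section 2.1, the last statement contains the rate and cost of [1, Theorem 2]. Our running times include the selection of the centers.

## 4.3 Lower bound

Consider randomized algorithms that see the labels, access the inputs through adaptively chosen kernel evaluations, and return a linear combination of $\psi_1,\dots,\psi_n$.

**Theorem 2 (lower bound).** *Let $t\in(0,1]$ satisfy $d:=\lfloor t^{-\gamma}/2\rfloor\ge2$. Suppose that an algorithm makes at most $d^2/16$ kernel evaluations, or that it uses fewer than $d/2$ non-zero coefficients. Then there is a problem with the absolute loss, satisfying (S-1)–(S-4) with $c_\gamma=2$, $c_q=1$ and every $q\ge2$, on which*
$$\mathbb P\Big(\mathcal R(\hat\theta)\ge\tfrac1{100}\sqrt t\,(t+1/n)^s\Big)\ge\tfrac1{14}.$$

Fix $\delta<1/14$ and take $t$ to be a large constant multiple of $\mu$. By (3.1), the rate of Theorem 1 then requires $\Omega(M^2)$ kernel evaluations and $\Omega(M)$ centers. For $q=2$, solving (3.1) gives
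$$M\asymp N^{2+2s(1-2s-\gamma)_+}.$$
Comparing $M^2$ with $nN$ yields the following.

**Corollary 1.** *Let $q=2$. The rate $n^{-(1+2s)/(1+2s+\gamma)}$ can be attained on all problems satisfying (S-1)–(S-4) in time $n^{1+o(1)}N$ if and only if*
$$2\gamma\big(1+2s(1-2s-\gamma)_+\big)\le1+2s.$$
*Otherwise the optimal time is $n^{o(1)}M^2$.*

**Note.** The condition always holds for $\gamma\le1/2$, and it reduces to $\gamma\le s+1/2$ when $s\ge1/6$. The positive part appears because (S-2) may hold thanks to inputs that are too rare to occur in the sample.

# Conclusion

The fast rates of weighted FALKON extend to convex Lipschitz losses under a growth condition. The only additional cost is a term $M^2$, which is necessary. We have not proved a lower bound for the term $nN$. The algorithm uses the parameters of the hypotheses and is analysed in exact arithmetic. Its constants are not optimized, and [4] gives more precise ones for self-concordant losses.

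# Appendix A. Definitions and notations

## A.1 Conventions

The letter $c$ denotes constants depending only on the parameters of the hypotheses. If $\lambda>\lambda_0$, the output $0$ satisfies Theorem 1. We therefore assume $\lambda\le\lambda_0$, so that $n$ and $\mathcal L$ exceed any required constant.

An event is *likely* if, given the past, it fails with probability at most $e^{-\mathcal L}$. We use $O(\log^3n)$ such events, so they all hold with probability at least $1-\delta/4$.

We have $\zeta^{2(q-1)}=N\log(2/\delta)/n$ and $\lambda\ge1/n$. The definitions then give
$$L\le\mathcal L,\qquad N\le n\epsilon^2\le S,\qquad\frac\lambda{8\Lambda}\le\mu_1\le\lambda,\qquad\frac{\mu_j}4\le\mu_{j+1}\le\frac{\mu_j}2,\qquad\mu_L\ge\frac\mu\Lambda.$$
In particular $\mu_j/h_j^2$ is non-decreasing in $j$, and both $S$ and $1/\mu_L$ are $e^{O(\mathcal L)}$.

## A.2 Published tools

**(T1) Bernstein's inequality [15].** Let $X_i\succeq0$ be independent, on a space of dimension at most $n$. Suppose each is deterministic or has norm at most $t$, and let $A=\mathbb E\sum X_i$. For $\rho\in(0,1]$, it is likely that
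$$\pm\Big(\sum X_i-A\Big)\preceq\rho A+c\mathcal Lt/\rho.$$
This form follows by conjugating with $(A+c\mathcal Lt/\rho^2)^{-1/2}$.

**(T2) Empirical covariance [16].** If $0<t\le1$ and $nt\ge c\log(2/(t\delta))$, then $\frac12(C+t)\preceq\hat C+t\preceq2(C+t)$ with probability at least $1-\delta/8$. For $t>1$ this always holds. We work on this event for $t=\lambda$ and $t=\mathcal L^2/n$.

**(T3) Covering numbers.** Let $|\cdot|\le K\|\cdot\|$ be a seminorm on a Euclidean space, $P$ a projector of rank $d$, and $\mathbf g$ a standard Gaussian vector. The ball of radius 4 is covered by
$$\exp\Big(d\log(1+16K/r)+c\,(\mathbb E|P^\perp\mathbf g|)^2/r^2\Big)$$
sets of $|\cdot|$-diameter $2r$. This combines the volume bound on the range of $P$ with the dual Sudakov inequality [17, Section 3.3] on its complement.

**(T4) Random signs.** For $T\subset\mathbb R^n$ with Euclidean covering numbers $\mathsf N(t)$, it is likely that
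$$\sup_{y,y'\in T}\langle\xi,y-y'\rangle\le c\int_0^\infty\sqrt{\log\mathsf N(t)}\,dt+c\sqrt{\mathcal L}\operatorname{diam}T$$
[18, Theorem 8.1.6]. For vectors $w_i$ in a Hilbert space, it is likely that $\|\sum\xi_iw_i\|^2\le c\mathcal L\sum\|w_i\|^2$ [17, Theorem 4.7].

The Gaussian estimates in Definitions 1 and 3 are likely to be correct, by the $\chi^2$ tail bound. By (T1), it is also likely that
$$P_1(\hat C+\lambda)P_1\preceq B\preceq3P_1(\hat C+\lambda)P_1.\tag{A.1}$$

## A.3 Notation for one cascade

Fix a call that satisfies the hypotheses of Proposition 1. Put
$$u=\frac{\theta_\circ-\bar\theta}\sigma,\qquad F(x)=\frac{\hat E(\bar\theta+\sigma x)-\hat E(\theta_\circ)}\sigma.$$
Then $F(u)=0$ and $F\ge-\epsilon$. With the values of $a$ and $g$ at the start of level $l$, define
$$F_l(x)=\Psi(x)+\langle g,x\rangle+\sum_ia_i\ell_i(\langle x,\psi_i\rangle)+\text{constant},$$
where the constant makes $F_l(u)=0$. Thus $F_1=F$. Replacing $\ell_i$ by $\ell_i^h$, with the same constant, defines $F_l^h$. Set
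$$\Phi_l=F_l^h+\tfrac h2\|\cdot\|_l^2\ \text{ on }H_l,\qquad\mathcal B_l=\{\|x\|_l\le4\},\qquad\mathcal K_l=\{x\in\mathcal B_l:F(x)\le6\epsilon\}.$$

The sets $\mathcal K_l$ decrease with $l$. The projectors $P_1,\dots,P_l$ commute with $B_l$, so they are also orthogonal for $\|\cdot\|_l$. Lemma 5 establishes three invariants.

- **(I-1)** $\sum a_i\le2$, $P_1C_aP_1\preceq2B$, and $\|P_j^\perp C_aP_j^\perp\|\le2\mu_j$ for every $H_j$ already built.
- **(I-2)** $H_j$ has at most $d_j$ centers, and level $l$ has $m_l=\tilde O(Sh_l/\epsilon^2)$ active points.
- **(I-3)** $\|u\|_l\le1$.

# Appendix B. Analytic results

## B.1 Controlling the error of the linearization

With $t_i=\langle x_l,\psi_i\rangle$, define
$$G_i(t)=\ell_i(t)-\ell_i^h(t_i)-\alpha_i(t-t_i).$$
This function is 2-Lipschitz. It is non-negative because $\ell_i\ge\ell_i^h$ and $\ell_i^h$ is convex.

**Lemma 1.** *Assume (I-1), (I-3) and $|F_l-F|\le\epsilon$ on $\mathcal K_l$. Then the minimizer of $\Phi_l$ lies in $\mathcal B_l$. If step 1 succeeds, then*
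$$\sum_ia_iG_i(\langle x,\psi_i\rangle)\le70h\qquad\text{for all }x\in\mathcal K_l.$$
*If moreover $l=L$, then $F(x_L)\le6\epsilon$.*

*Proof.* If $x\in\mathcal B_l\setminus\mathcal K_l$, the segment from $u$ to $x$ contains a point where $F=6\epsilon$, and there $F_l\ge5\epsilon$. Since $F_l(u)=0$, convexity gives $F_l(x)\ge5\epsilon$. On $\mathcal K_l$ we have $-2\epsilon\le F_l\le7\epsilon$. Also $F_l-h\le F_l^h\le F_l$ and $\epsilon\le h$. Hence $F_l^h\ge-3h$ on $\mathcal B_l$.

By (I-1) and the Cauchy–Schwarz inequality,
$$\sum_ia_i|\langle P_l^\perp x,\psi_i\rangle|\le2\sqrt{\mu_l}\,\|P_l^\perp x\|\le2h\|x\|_l.\tag{B.1}$$
Since $g,\bar\theta\in H_l$, this gives $F_l(P_lu)\le2h$ and $\Phi_l(P_lu)\le5h/2$. The function $\Phi_l$ is $h$-strongly convex, so $\Phi_l(x_l)\le3h$. On the boundary of $\mathcal B_l$ we have $\Phi_l\ge5h$. By convexity, both $x_l$ and the minimizer lie in $\mathcal B_l$.

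Take gradients for $\|\cdot\|_l$. The component of $\nabla F_l^h(x_l)$ in $H_l$ has norm at most $5h$. By (B.1), the other component has norm at most $2h$. Using the convexity of $\Psi$, for $x\in\mathcal K_l$,
$$\sum_ia_iG_i(\langle x,\psi_i\rangle)\le F_l(x)-F_l^h(x_l)-\langle\nabla F_l^h(x_l),x-x_l\rangle_l\le7h+3h+56h.$$
Finally $F_L(x_L)\le4\epsilon<5\epsilon$, which forces $x_L\in\mathcal K_L$. ∎

## B.2 The inner solver

Decompose $H_l$ into the blocks $H_1$ and $H_j\ominus H_{j-1}$, for $2\le j\le l$.

**Lemma 2.** *Under the hypotheses of Lemma 1, step 1 is likely to succeed using $\tilde O(h_j/h)$ partial gradients along block $j$, for each $j$.*

*Proof.* Use the norm $|x|^2=h\|x\|_l^2+\lambda'\sigma\|x\|^2$. For this norm the blocks are orthogonal and $\Phi=\Phi_l$ is 1-strongly convex. By (I-1), its smoothness along block $j$ is at most
$$1+8h_j^2/h^2\le\kappa_j:=9h_j^2/h^2.$$
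Put $\nu=1/\sum_j\sqrt{\kappa_j}\in[h/3,2h/3]$. Starting from $y=z=0$, draw $j$ with probability $\pi_j=\nu\sqrt{\kappa_j}$ and set
$$x=\frac{y+\nu z}{1+\nu},\qquad w=(1-\nu)z+\nu x,\qquad y^+=x-\frac{\nabla_j\Phi(x)}{\kappa_j},\qquad z^+=w-\frac{\nabla_j\Phi(x)}{\sqrt{\kappa_j}}.$$

Let $x^\star$ be the minimizer, and set
$$V=\Phi(y)-\Phi(x^\star)+\tfrac12|z-x^\star|^2,\qquad U=\sum_j\frac{\pi_j}{2\kappa_j}|\nabla_j\Phi(x)|^2.$$
Then
$$\mathbb E\Phi(y^+)\le\Phi(x)-U,\qquad\tfrac12\mathbb E|z^+-x^\star|^2=\tfrac12|w-x^\star|^2-\nu\langle\nabla\Phi(x),w-x^\star\rangle+U.$$
We have $\nu(w-x^\star)=(1-\nu)(x-y)+\nu(x-x^\star)$. Convexity and strong convexity therefore bound the gradient term by
$$(1-\nu)(\Phi(y)-\Phi(x))+\nu\big(\Phi(x^\star)-\Phi(x)-\tfrac12|x-x^\star|^2\big).$$
Since $|w-x^\star|^2\le(1-\nu)|z-x^\star|^2+\nu|x-x^\star|^2$, we obtain $\mathbb EV^+\le(1-\nu)V$.

The initial value of $V$, the global smoothness of $\Phi$ and the ratios between our norms are all $e^{O(\mathcal L)}$. By Markov's inequality, after $\mathcal L^2/h$ iterations the point $y$ is likely to meet the requirement of step 1. The number of uses of each block follows from (T1). ∎

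## B.3 Applying the projectors

Factorizing the Gram matrix of all the centers would take time $M^3$. The next lemma avoids this.

**Lemma 3.** *Assume (I-2) and the conclusion of Lemma 4(ii) at each refinement. There is an operator $\tilde P_j$ with range in $H_j$ and $\|\tilde P_j-P_j\|\le e^{-\mathcal L^2}$ that can be applied to a combination of $p$ features and centers in time $O^*(d_j(p+S/h_j))$.*

*Proof.* The inner products of the input with the centers cost $O(pd_j)$. Let $T_j$ be the remaining cost. We have $T_1=O(d_1^2)$, with no error.

Consider a refinement at level $l$, and let $W$ have the new centers as columns. Then
$$P_{l+1}=P_l+P_l^\perp W\Gamma^{-1}W^*P_l^\perp,\qquad\Gamma=W^*P_l^\perp W.$$
By Lemma 4, the spectrum of $\Gamma$ lies in $[4^{-b-1}\mu_l,4\mu_l]$. Chebyshev approximation gives a polynomial of degree $O(2^b\mathcal L^3)$ that is within $e^{-\mathcal L^3}$ of $1/x$ on $[4^{-b-2}\mu_l,8\mu_l]$. Define $\tilde P_{l+1}$ by substituting $\tilde P_l$ for $P_l$, and this polynomial for the inverse. The result is self-adjoint.

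Since $r_i\ge\mu_L/n$, both $\|W\|$ and $\|\Gamma^{-1}\|$ are $e^{O(\mathcal L)}$. Hence
$$\|\tilde P_{l+1}-P_{l+1}\|\le e^{O(\mathcal L)}\big(\|\tilde P_l-P_l\|+e^{-\mathcal L^3}\big),\qquad T_{l+1}\le c2^b\mathcal L^3(T_l+d_{l+1}^2).$$
There are $O(\sqrt{\log n})$ refinements, spaced $b$ levels apart. This proves the error bound, and
$$T_j=O^*\Big(\sum_{k\le j}\frac{h_k}{h_j}d_k^2\Big)=O^*(Sd_j/h_j).\qquad∎$$

The other proofs are written for exact projectors. The substitution of $\tilde P_j$ affects three steps.

- In Definition 1, the row norms change by at most $2e^{-\mathcal L^2}$. The added term $\mu_L/n$ absorbs this.
- In step 4, $g$ stays in $H_l$, and $F_{l+1}$ changes on $\mathcal B_l$ by at most $e^{O(\mathcal L)-\mathcal L^2}\le\epsilon/(2L)$.
- In Lemma 2, each new pair $(y^+,z^+)$ is displaced within $H_l$ by at most $e^{O(\mathcal L)-\mathcal L^2}(1+\sqrt V)$. The function $\sqrt V$ is $e^{O(\mathcal L)}$-Lipschitz, because $V$ is non-negative and smooth. Therefore $\mathbb EV^+\le(1-\nu/2)V+e^{-\mathcal L^2}$, which gives the same conclusion.

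# Appendix C. Probabilistic estimates

## C.1 Bounds for the centers

Let $\Pi_t$ be the spectral projector of $C$ on $[0,t]$, and define
$$Y_t(a)=\sum_i\min\big(1,\ a_i\|\Pi_t\psi_i\|^2/t\big).$$

**Lemma 4.** *Let $\mu_L\le t'\le t\le1$. Suppose that $A=P^\perp C_aP^\perp$ has norm at most $2t$ and that $Y_t(a)\le c\mathcal L^3t^{-\gamma}$. The following are likely.*

*(i) The estimates at scale $t$ satisfy $r_i\ge a_i\|P^\perp\psi_i\|^2$ and $\sum r_i\le c\mathcal L^3t^{1-\gamma}$.*

*(ii) Refinement to scale $t'$ adds at most $c\mathcal L^5(t/t')t^{-\gamma}$ centers. The new projector satisfies $\|P_+^\perp C_aP_+^\perp\|\le t'$. The Gram matrix $\Gamma$ of the vectors $P^\perp\chi_i$ has its spectrum in $[t'/4,4t]$.*

*Proof.* (i) Let $\Pi$ project on the span of the eigenvectors of $C$ with eigenvalue above $t$, together with the $\psi_i$ whose term in $Y_t$ equals 1. There are at most $2\mathcal N(t)$ such eigenvectors. Each eigenvalue of $A$ is at most $2t$, and at most the corresponding eigenvalue of $C_a$. Hence
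$$\operatorname{Tr}A\le2t\operatorname{rank}\Pi+\operatorname{Tr}(\Pi^\perp C_a)\le2t\big(2\mathcal N(t)+Y_t(a)\big)\le c\mathcal L^3t^{1-\gamma}.$$

Let there be $m$ active points, let $k=\lceil t^{-\gamma}\rceil$, and let $\varrho_i$ be the row norms of the block-diagonal matrix. Clearly $\varrho_i\ge R_{ii}$. Two given points share a group with probability at most $k/m$. The matrix $R$ has the same non-zero eigenvalues as $A$, so
$$\mathbb E\sum_i\varrho_i\le\operatorname{Tr}R+\sum_i\Big(\frac km\sum_{i'}R_{ii'}^2\Big)^{1/2}\le\operatorname{Tr}A+\sqrt{k\|A\|\operatorname{Tr}A}\le c\mathcal L^3t^{1-\gamma}.$$
By Markov's inequality, it is likely that some repetition is within twice this bound.

(ii) The number of centers follows from (T1). Let $X$ be the sum of $(a_i/p_i)P^\perp\psi_i\otimes P^\perp\psi_i$ over the selected points. Its random terms have norm at most $t'/\mathcal L^2$, so (T1) gives
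$$\tfrac12A-t'/4\preceq X\preceq\tfrac32A+t'/4.$$
Since $P_+^\perp\chi_i=0$ and the $e_i$ are orthonormal, $P_+^\perp XP_+^\perp\preceq t'/4$. This proves the residual bound. Finally, $\Gamma-t'/4$ is a Gram matrix of norm $\|X\|$. ∎

## C.2 Bounds for the weights

**Lemma 5.** *On the likely events and the event (T2), the invariants (I-1)–(I-3) hold throughout the cascade, and Lemma 4 applies whenever it is needed.*

*Proof.* We argue by induction over the steps.

*Initialization.* For uniform weights, $\mathbb EY_t\le\operatorname{Tr}(\Pi_tC)/t\le2\mathcal N(t)$. By (T1), $Y_t\le c\mathcal Lt^{-\gamma}$ at all the scales used. Lemma 4 therefore applies throughout Definition 3. It gives $\|P_1^\perp\hat CP_1^\perp\|\le\mu_1$ with at most $c\mathcal L^5\mu_1^{-\gamma}$ centers.

At each halving we apply (T1) conditionally, with $\rho=1/(4L)$. Over all levels, the relative errors contribute a factor at most $4/3$. Random terms of size $t$ contribute a total additive error at most $c\mathcal L^3t$.

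*The quantities $Y_t$.* By concavity, halving does not increase the conditional mean of $Y_t$. Its terms lie in $[0,1]$, so $Y_t\le c\mathcal L^3t^{-\gamma}$ throughout.

*Invariant (I-1).* After step 2 of level $l$, every active point satisfies
$$\omega_i\ge S+\tau_i+\sum_{j\le l}\frac{h_j}{\mu_j}\|P_j^\perp\psi_i\|^2.\tag{C.1}$$
Since $\epsilon^2\le h_jh_l$ and $\mu_l/h_l^2\le\mu_L/\epsilon^2$, a light point satisfies
$$a_i\le\frac1\Lambda,\qquad a_i\tau_i\le\frac1\Lambda,\qquad a_i\|P_j^\perp\psi_i\|^2\le\frac{\mu_j}\Lambda\ \ (j\le l),\qquad a_i\|P_l^\perp\psi_i\|^2\le\frac{\mu_L}\Lambda.\tag{C.2}$$
The last bound also covers the spaces with $j>l$ that are already built. Initially $\sum a_i=1$ and $P_1\hat CP_1\preceq B$. When $H_j$ is built, its residual has norm at most $\mu_j$. Thus (T1) and (C.2) give (I-1).

*Invariant (I-2).* The number of centers follows by summing Lemma 4(ii). Initially $\sum a_i\omega_i\le S+2d_1\le5S$. Each execution of step 2 adds at most $h_ld_l\le S$. By (T1), $\sum a_i\omega_i\le cLS$ throughout. Hence at most $cLS/\eta_l$ active points are not light, and
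$$m_{l+1}\le\frac{1+\rho}2m_l+c\mathcal L^2+\frac{cL\Lambda Sh_l}{\epsilon^2}.$$
As $m_1=n\le S/\epsilon^2$, this gives $m_l=\tilde O(Sh_l/\epsilon^2)$.

*Invariant (I-3).* This is immediate in the frozen variant. In general, let $a^+$ be the weights after the halving at level $l$. By (T1) and the last bound in (C.2),
$$(1-\rho)P_l^\perp C_aP_l^\perp\preceq P_l^\perp C_{a^+}P_l^\perp+c\mathcal L^2\mu_L/\Lambda.$$
This operator inequality can be conjugated by any later $P_j^\perp$, although that projector is random. Chaining it up to the construction of $H_j$ gives $\|P_j^\perp\hat CP_j^\perp\|\le2\mu_j$. By (S-2), Jensen's inequality and (T2),
$$\|P_j^\perp\theta_*\|^2\le\|P_j^\perp CP_j^\perp\|^{2s}\le4\mathcal L^2(\mu_j+1/n)^{2s}.$$
The definition of $\mu_j$ now yields
$$\sigma^2\|u\|_l^2\le\sigma^2/4+4\mathcal L^3\zeta^2/\Lambda\le\sigma^2.\qquad∎$$

## C.3 Bounds for the sampling error

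**Lemma 6.** *Assume the invariants and the conclusion of Lemma 1 at level $l<L$. Then it is likely that $|F_{l+1}-F_l|\le\epsilon/(2L)$ on $\mathcal K_l$.*

*Proof.* Condition on everything that precedes the signs. This fixes $\mathcal K_l$, the $G_i$ and the set of light points, over which all sums below run. Use the norm $\|\cdot\|_l$, and put $v_i=B_l^{-1}\psi_i$, so that $\langle x,\psi_i\rangle=\langle x,v_i\rangle_l$. Write $\eta=\eta_l$, $P_0=0$ and $h_0=1$. By (C.1),
$$a_i\le\eta/S,\qquad a_i\|P_j^\perp v_i\|_l^2\le\eta h_j\quad(0\le j\le l).\tag{C.3}$$
Up to an additive constant,
$$F_{l+1}(x)-F_l(x)=\sum_i\xi_ia_iG_i(\langle x,\psi_i\rangle)+\Big\langle x,\sum_i\xi_ia_i\alpha_iP_l^\perp v_i\Big\rangle_l.$$
The left side vanishes at $u\in\mathcal K_l$, so it suffices to bound the oscillation of each term. We have $\sum a_i^2\|P_l^\perp v_i\|_l^2\le2\eta h$. By (T4), the second term oscillates by at most $c\sqrt{\mathcal L\eta h}$.

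For the first term, let $T$ be the set of vectors $(a_iG_i(\langle x,\psi_i\rangle))_i$ for $x\in\mathcal K_l$. Let $\Delta(x,x')$ be the Euclidean distance between two of them. Introduce the seminorms
$$|y|_\infty=\max_i|\langle y,a_iv_i\rangle_l|\le\eta\|y\|_l,\qquad|y|_2=\Big(\sum_i\langle y,a_iv_i\rangle_l^2\Big)^{1/2}\le\sqrt{2\eta}\,\|y\|_l.$$
They depend only on the projection of $y$ on a finite-dimensional space, so (T3) applies. For non-negative numbers, $(G-G')^2\le|G-G'|(G+G')$. With Lemma 1 and the Lipschitz property, this gives
$$\Delta(x,x')^2\le280h\,|x-x'|_\infty,\qquad\Delta(x,x')\le2|x-x'|_2.$$
In particular $\operatorname{diam}T\le c\sqrt{\eta h}$. Put $t_0=\sqrt{\eta h/n}$. We claim that
$$\log\mathsf N(t)\le c\mathcal L\eta h/t^2\qquad(t\ge t_0).\tag{C.4}$$
Set $\beta=t^2S/(\eta h)$.

- If $\beta\ge h$, take the least $j\ge0$ with $h_j\le\beta$. Then $j\le l$ and $\operatorname{rank}P_j\le2S/\beta$. By (C.3), $(\mathbb E|P_j^\perp\mathbf g|_\infty)^2\le c\mathcal L\eta^2\beta/S$. Apply (T3) with $r=t^2/(560h)=\eta\beta/(560S)$. Both terms are at most $c\mathcal LS/\beta$, which is (C.4).
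- If $\beta<h$, then $\operatorname{rank}P_l\le S/h<\eta h/t^2$ and $(\mathbb E|P_l^\perp\mathbf g|_2)^2\le2\eta h$. Apply (T3) with $r=t/4$.

Now apply (T4) to a minimal $t_0$-net of $T$. Moving a point to the net changes the sum by at most $\sqrt n\,t_0=\sqrt{\eta h}$. The total oscillation is therefore at most
$$c\mathcal L^{3/2}\sqrt{\eta h}=c\mathcal L^{3/2}\epsilon/\sqrt\Lambda\le\epsilon/(2L).\qquad∎$$

# Appendix D. Final bounds

## D.1 Optimization setting

*Proof of Proposition 1.* We have $F_1=F$. Suppose that $|F_l-F|\le(l-1)\epsilon/L$ on $\mathcal K_l$. Lemmas 1, 2, 5 and 6, with the perturbation bounds of Section B.3, give $|F_{l+1}-F|\le l\epsilon/L$ on $\mathcal K_l\supset\mathcal K_{l+1}$. At the last level, Lemma 1 gives $F(x_L)\le6\epsilon$.

Consider the cost of level $l$. The quantities $m_l$, $d_l$ and $S/h_j$, for $j\le l$, are all $\tilde O(Sh/\epsilon^2)$. Store the iterates by their coefficients on the centers, and maintain their inner products with the active features.

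For $j\ge2$, a partial gradient is a multiple of $(P_j-P_{j-1})w$, where $w$ is an explicit combination of active features and centers. For $j=1$ we also use a factorization of $hB+\lambda'\sigma$ on $H_1$, which costs $\tilde O(N^3)$ once per level. Since $N\le c/\epsilon^2$, this is within the budget. Lemmas 2 and 3 give the other costs, up to factors $O^*(1)$.

| Operation | Number of times | Cost of one |
|---|---|---|
| Iteration along block $j$ | $h_j/h$ | $d_jSh/\epsilon^2$ |
| Product with one block of $R$ | $1+m_l/d_l$ | $d_lS/h$ |
| Computing the $\alpha_i$ and updating $g$ | $1$ | $d_lSh/\epsilon^2$ |

Every row totals $O^*(S^2/\epsilon^2)$. The frozen variant uses only the exact projector $P_1$, so its hidden factors are polylogarithmic. Finally, Definition 3 costs $\tilde O(nN+N^3+N^2/\lambda)=\tilde O(nN)$, because $N^2\le N/\lambda\le2n$. ∎

## D.2 Statistical setting

Write $\|y\|_\lambda^2=\langle y,(C+\lambda)y\rangle$, and define
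$$\hat J(\theta)=\hat E(\theta)-\hat E(\theta_*),\qquad J(\theta)=\mathcal R(\theta)+\tfrac{\lambda'}2\|\theta-\theta_*\|^2.$$

**Lemma 7.** *There is a constant $c_1\ge1$ such that, for every sufficiently large constant $D$, the following hold with probability at least $1-\delta/4$:*
$$|\hat J(\theta)-J(\theta)|\le c_1D\zeta^q\qquad\text{if }\|\theta-\theta_*\|_\lambda\le D\zeta,$$
$$\hat J(\theta)\ge2016\,c_1\zeta^{q-1}\|\theta-\theta_*\|_\lambda\qquad\text{if }\|\theta-\theta_*\|_\lambda\ge D\zeta.$$

*Proof.* Let $y=\theta-\theta_*$. On $\{\|y\|_\lambda\le D\zeta\}$, the loss differences are bounded by $D\zeta/\sqrt\lambda$ and have second moment at most $D^2\zeta^2$. By symmetrization and contraction [17], their expected uniform deviation is at most $cD\zeta\sqrt{\mathcal N(\lambda)/n}$. Talagrand's inequality [19] bounds the uniform deviation, with probability at least $1-\delta/4$, by
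$$cD\zeta\Big(\sqrt{\frac{\mathcal N(\lambda)}n}+\sqrt{\frac{\log(2/\delta)}n}+\frac{\log(2/\delta)}{n\sqrt\lambda}\Big)\le cD\zeta^q.$$
By (S-2), the cross term from the regularizer satisfies
$$\lambda'|\langle\theta_*,y\rangle|\le\lambda'\lambda^{s-1/2}\|y\|_\lambda\le D\zeta^q.$$
This proves the first claim, with $c_1$ independent of $D$.

By convexity, (S-4) extends to every $\theta$ in the form
$$\|C^{1/2}y\|^q\le c_q\max(1,\|y\|)^{q-1}\mathcal R(\theta).$$
Suppose that $\|y\|_\lambda=D\zeta$, and write $J(\theta)=k\zeta^q$. Then $\lambda\|y\|^2\le2k\zeta^2$, and hence $\|y\|^2\le2k$. It follows that
$$D^2\le2k+\big(c_qk\max(1,2k)^{(q-1)/2}\big)^{2/q}.$$
The right side is $O(1+k^{1+1/q})$. For $D$ large we therefore have $k\ge2017c_1D$. This proves the second claim on the sphere $\|y\|_\lambda=D\zeta$. It extends outside because $\hat J$ is convex and $\hat J(\theta_*)=0$. ∎

*Proof of Theorem 1.* Work on the events of Proposition 1 and Lemma 7. Then $\hat J\ge-c_1D\zeta^q$ everywhere.

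We first check that $\hat J(\theta_\circ)\le2c_1D\zeta^q$. This is trivial if $\theta_\circ=\theta_*$. In the frozen variant, (T2) gives $\|P_1^\perp CP_1^\perp\|\le4\lambda$. Hence $\|P_1^\perp\theta_*\|\le\min(1,2\lambda^s)$ and $\|P_1^\perp\theta_*\|_\lambda\le5\zeta$. By (S-5), $J(\theta_\circ)\le c\zeta^q$, and the claim follows for $D$ large.

Consequently $\hat E(\theta_\circ)\le\inf\hat E+\epsilon\sigma$ in every call. By (A.1) and (T2), every $y$ satisfies
$$\|B^{1/2}y\|\le\sqrt3\big(\|(\hat C+\lambda)^{1/2}y\|+\sqrt{2\lambda}\,\|y\|\big)\le6\|y\|_\lambda.$$
The first call meets the remaining hypothesis of Proposition 1, since $\|B^{1/2}\theta_*\|\le\sqrt6\le4$. If a call meets it, then
$$\hat J(\theta^+)\le7\epsilon\sigma\le42c_1\zeta^{q-1}\sigma.$$
Lemma 7 then gives
$$\|\theta^+-\theta_*\|_\lambda\le\max(D\zeta,\sigma/48)\le\sigma/24.$$
Thus $\|B^{1/2}(\theta_*-P_1\theta^+)\|\le\sigma/4$, which is the hypothesis for the next call.

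In the last call $\sigma<48D\zeta$. Therefore $\|\hat\theta-\theta_*\|_\lambda\le D\zeta$, and
$$\mathcal R(\hat\theta)\le\hat J(\hat\theta)+c_1D\zeta^q\le c\zeta^q.$$

There are $O(\log n)$ calls, so it remains to bound $S$. Up to powers of $\mathcal L$,
$$1/\mu_j\asymp\max\big((\zeta h_j)^{-2/(1+2s)},\ n^{-2s}(\zeta h_j)^{-2}\big).$$
Thus $h_j\mu_j^{-\gamma}$ is comparable to a maximum of two powers of $h_j$, which is largest at $j=1$ or $j=L$. This gives $S=O^*(N+\epsilon M)$. As $N\le n\epsilon^2$,
$$S^2/\epsilon^2=O^*(nN+M^2).$$
In the frozen variant $S=\tilde O(N)$, and the cost is $\tilde O(nN)$.

The output has at most $d_L$ centers. Kernel values are recomputed when needed, and the only dense square matrices stored have size $\tilde O(N)$. Finally, (3.1) gives $\mu\ge\frac12\lambda^{1+(1+2s)(q-1)}$, so $M=O(n)$. This proves the memory bounds. ∎

## D.3 Lower bound

*Proof of Theorem 2.*

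**The problems.** There are $2d$ ordinary inputs $(k,a)$, with $k\in\{1,\dots,d\}$ and $a\in\{1,2\}$. Draw independent fair bits $b_k$. The two inputs of pair $k$ receive orthogonal unit vectors if $b_k=0$, and the same unit vector if $b_k=1$. Different pairs receive orthogonal vectors. Let $\mathcal H$ be the span of these vectors. The feature of an input is $\sqrt{2dt}$ times its unit vector.

Put $\rho=((t+1/n)/2)^s$. Let $\theta_*$ be $\rho/\sqrt{2d}$ times the sum of the distinct unit vectors, so that $\|\theta_*\|\le\rho$. Add one rare input, of probability $1/(2n)$, with feature $e=\theta_*/\|\theta_*\|$. The ordinary inputs share the remaining probability equally. The labels are $\langle\theta_*,\psi\rangle$, so every ordinary input has label $y=\rho\sqrt t$.

**The hypotheses.**

- (S-1) holds since $2dt\le1$.
- We have $C\succeq\frac t2I+\frac1{2n}e\otimes e$. The map $x\mapsto x^{-2s}$ is operator decreasing, so $\|C^{-s}\theta_*\|\le1$. This is (S-2).
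- The ordinary inputs contribute an operator of rank at most $2d$ and trace at most $2dt$. Hence $\mathcal N(t')\le2d\min(1,t/t')+1\le2t'^{-\gamma}$ for $t'\le1$. This is (S-3).
- If $\|\theta-\theta_*\|\le1$, the prediction error is bounded by 1. Its second moment is then at most $\mathcal R(\theta)\le1$, which gives (S-4).

With probability at least $1/2$, the rare input is absent from the sample. Condition on this event. A predictor with fewer than $d/2$ non-zero coefficients vanishes on half of the pairs, so its risk is at least $y/4$. It remains to treat an algorithm that makes $T\le d^2/16$ evaluations.

**Few pairs are seen.** Call a pair *seen* if the algorithm evaluates the kernel on two distinct sample points that belong to it. Fix the bits, the second coordinates and the algorithm's randomness. The pair indices $k_i$ of the sample points are then independent and uniform.

Give the algorithm more information. A query $(i,i')$ with $i\ne i'$ tells it whether $k_i=k_{i'}$. The index $k_i$ is *exposed* as soon as $i$ takes part in a positive answer, or in at least $d/2$ queries. This information determines the kernel values.

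At most $4T/d$ points are exposed by the second rule. Given the history and all other indices, an unexposed index is uniform on at least $d/2$ values. A query involving it is therefore positive with probability at most $2/d$. So the first rule exposes at most $4T/d$ points in expectation. Every seen pair contains an exposed point. The expected number of seen pairs is thus at most $8T/d\le d/2$.

**Unseen pairs cause errors.** If pair $k$ is unseen, flipping $b_k$ changes neither the run nor the returned coefficients. Let $f_1,f_2$ be the two predictions on this pair when $b_k=0$. When $b_k=1$, both predictions equal $f_1+f_2$. The total errors on the pair in the two cases are
$$|f_1-y|+|f_2-y|\qquad\text{and}\qquad2|f_1+f_2-y|,$$
and one of them is at least $2y/3$.

In expectation, at least $d/4$ pairs therefore have error at least $2y/3$. With probability at least $1/7$, at least $d/8$ pairs do. Each ordinary input has probability at least $1/(4d)$, so in that case
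$$\mathcal R(\hat\theta)\ge\frac y{48}\ge\frac{\sqrt t\,(t+1/n)^s}{100}.$$
Removing the conditioning leaves probability at least $1/14$. This holds on average over the bits, and hence for one choice of them. ∎
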